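# On the Roles of the Two Hidden Widths in the Overfitted Three-Layer Neural Tangent Kernel Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the test error of the overfitted 3-layer ReLU NTK model scales with the number of samples $n$ and the hidden widths $p_1,p_2$. The input dimension $d$ is fixed, and all exponents are determined up to $O(1/d)$. The results hold down to the interpolation threshold $p_1p_2\approx n$. For noiseless targets in the unit ball of the limiting reproducing kernel Hilbert space, we prove matching upper and lower bounds of order $1/n+1/\max(p_1,p_2)$ on the worst-case mean squared error. Thus the wider layer governs the error, whichever position it occupies. For the smoother "learnable set" of Ju, Lin and Shroff, the error is at most of order $1/n^2+1/\mathrm{median}(n,p_1,p_2)$, and this is sharp when $n$ lies well below both widths or above both. The main lower bound holds for every nonlinear target and every choice of polynomially bounded weights. It shows that a model able to memorize nearly $p_1p_2$ labels approximates only at the rate of a single hidden layer with $p_1+p_2$ neurons.

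## 1 Introduction

A neural tangent kernel (NTK) model [12] replaces a network by its linearization at a random initialization. It keeps the features created by the architecture, so it allows one to ask how the architecture affects the generalization of an interpolating predictor. With one hidden layer there is a single width to choose, and its effect has been studied in both fixed and growing dimension [13, 17]. With two hidden layers, the number of neurons $p_1+p_2$ and the number of trained weights $p_1p_2$ have different orders, and the two layers play different roles in forming the features.

Ju, Lin and Shroff [14] studied this situation for the minimum-norm interpolator with a trained middle layer. They asked which width matters more, how the two widths should grow relative to each other, and whether the extra layer brings an advantage. When both widths exceed $n^4$, their bound on the squared test error is, up to logarithms,

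$$\frac1n+n^{1+\frac4{d-1}}\Big(\frac1{\sqrt{p_1}}+\frac1{p_2}+\sigma^2\Big),\tag{1}$$

where $\sigma^2$ is the noise level. The asymmetry of (1), together with simulations, led them to conjecture that the second hidden layer is the more important one.

Answering these questions requires lower bounds, and an analysis that allows the widths to be smaller than $n$. We provide both. In the following summary, we omit factors $N^{O(1/d)}$, where $N=\max(n,p_1,p_2)$.

**A two-sided scaling law:** Suppose that $p_1p_2\gg n$. Over the unit ball of the limiting reproducing kernel Hilbert space (RKHS), the worst-case noiseless error is $1/n+1/\max(p_1,p_2)$ (Theorem 1). One layer of width $n$ is therefore necessary and sufficient for the infinite-width rate. It may be either layer. Noise adds at most $\sigma^2$, compared with $n\sigma^2$ in (1).

**Smoother ground truths:** On the learnable set of [14], the error is at most $1/n^2+1/\mathrm{median}(n,p_1,p_2)$ (Theorem 2). We prove a matching lower bound when $n$ is well below both widths or above both. The narrower layer limits the accuracy in the first case, and the wider layer does so in the second. The law is again symmetric in $p_1$ and $p_2$.

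**Memorization versus approximation:** The model interpolates stably as soon as $p_1p_2\gg n$ (Proposition 3). Nevertheless, polynomially bounded weights cannot approximate any fixed nonlinear function with squared error below $1/(p_1+p_2)$ (Theorem 4). The additional layer multiplies the memorization capacity without improving the leading approximation exponent.

Several lines of work are related to ours. At infinite width, deep and shallow ReLU tangent kernels have essentially the same RKHS [5, 7, 9]. Zhou et al. [24] obtain optimal statistical rates for gradient descent on deep ReLU networks whose width is polynomially large. Bahri et al. [3] describe a $1/\text{width}$ regime for very wide networks. These works do not locate the effect of each width separately.

For two layers in high dimension, Montanari and Zhong [17] show that the infinite-width test error is reached once the parameters outnumber the samples by a polylogarithmic factor. Theorem 1 shows that this principle fails for three layers in fixed dimension. Smallest eigenvalues of deep tangent kernels are bounded in [15, 18]. Bombari, Amani and Mondelli [6] reach the minimal number of parameters, for smooth activations and widths at most proportional to $d$. Here the activation is ReLU and the widths grow while $d$ is fixed.

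The closest lower bound is due to Mao and Xu [16], who prove saturation for one hidden layer with fixed inner weights. Their proof uses the harmonic expansion of ridge functions. Our features also jump along random bent hypersurfaces, and we use a different method.

## 2 System Model

Let $\mathbb S$ be the unit sphere in $\mathbb R^d$ and let $\mu$ be its uniform probability measure. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and $|\cdot|$ for the Euclidean norm. For a matrix or an operator, $\|\cdot\|$ is the operator norm.

Given bottom-layer weights $v_1,\dots,v_{p_1}$ and initial middle-layer weights $w_1,\dots,w_{p_2}$, define

$$t_j(x)=v_j\cdot x,\qquad \phi_j=\max(t_j,0),\qquad h=p_1^{-1/2}(\phi_j)_{j\le p_1},\qquad G_k=w_k\cdot h,\qquad \psi_k=\mathbf 1\{G_k>0\}.$$

Linearizing in the middle-layer weights gives the model

$$(S\theta)(x)=\theta\cdot\varphi(x),\qquad \varphi=(p_1p_2)^{-1/2}(\phi_j\psi_k)_{j,k},\qquad \theta\in\mathbb R^{p_1p_2}.$$

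Note that $|\varphi(x)|\le1$. The labels are $y_i=f(X_i)+\epsilon_i$ for $i\le n$. Let $\mathbf H$ have rows $\varphi(X_i)$. The overfitted model is $\hat f=S\hat\theta$, where $\hat\theta=\mathbf H^+y$ is the minimum-norm solution.

**Assumption 1.** The $X_i$ and $v_j$ are uniform on $\mathbb S$, the $w_k$ are standard Gaussian in $\mathbb R^{p_1}$, and the $\epsilon_i$ have mean zero and variance $\sigma^2$. All are independent.

Only the direction of $w_k$ enters $\psi_k$, and rescaling $\varphi$ does not change $\hat f$. Hence this is exactly the predictor of [14].

Put $p_{\min}=\min(p_1,p_2)$, $p_{\max}=\max(p_1,p_2)$ and $N=\max(n,p_{\max})$. The letter $c$ denotes absolute constants, and $C$ denotes constants that may depend on $d$. We write

$$A\lessapprox B\quad\text{if}\quad A\le N^{c/d}B\ \text{ for all }N\ge N_0(d),$$

and $A\approx B$ if both directions hold. This notation absorbs every factor $C(\log N)^C$. All limits are taken as $N\to\infty$ with $d$ fixed.

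**Condition 1.** For a sufficiently large absolute constant $c_0$,

$$d\ge c_0,\qquad \min(n,p_1,p_2)\ge N^{c_0/d},\qquad p_1p_2\ge nN^{c_0/d}.$$

Assumption 1 and Condition 1 are in force throughout. The constant $c_0$ is chosen last, and the exponents $c$ do not depend on it. If $p_i=n^{a_i}$ with $a_1,a_2>0$ and $a_1+a_2>1$, then Condition 1 holds for every large enough $d$. Interpolation of arbitrary labels requires $a_1+a_2\ge1$.

## 3 Generalization Performance

### 3.1 Two sets of ground-truth functions

Let $\bar h=h/|h|$ and define

$$\Sigma(x,z)=h(x)\cdot h(z),\qquad \rho(x,z)=\bar h(x)\cdot\bar h(z),\qquad \kappa(s)=\frac{\pi-\arccos s}{2\pi}.$$

Averaging $\varphi(x)\cdot\varphi(z)$ over $W=(w_k)$, with $V=(v_j)$ fixed, gives the kernel $K_V=\Sigma\,\kappa(\rho)$. Its infinite-width limit is $K_\infty=\Sigma_\infty\kappa(\rho_\infty)$, where $\Sigma_\infty=\mathbb E\Sigma$ and $\rho_\infty=2d\,\Sigma_\infty$. This is the kernel $K^{\rm Three}$ of [14]. Let $T_V$ and $T_\infty$ be the corresponding integral operators on $L^2(\mu)$.

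Let $f_\ell$ be the component of $f$ in the spherical harmonics of degree $\ell$, and let $\|f\|_{H^s}^2=\sum_\ell(1+\ell)^{2s}\|f_\ell\|^2$.

**Definition 1.** $\ \mathcal B=\{f:\|f\|_{H^{d/2}}\le1\}$ and $\mathcal F=\{T_\infty g:\|g\|\le1\}$.

The eigenvalues of $T_\infty$ are positive [14] and decay as $\ell^{-d}$ [5, Theorem 1]. Thus $\mathcal B$ is the unit ball of the limiting RKHS for an equivalent norm. The proofs do not use this identification.

The set $\mathcal F$ contains all functions in the learnable set of [14] with $\|g\|_\infty\le1$. Our lower bounds for $\mathcal F$ use only $g=1$, so they also hold for that smaller class.

### 3.2 Upper and lower bounds on the generalization error

Rare, nearly singular designs can dominate the expected error of an interpolator. We therefore work on an event $\mathcal G$, specified in Appendix A. It depends only on the weights and inputs, and $\Pr(\mathcal G)\ge1-N^{-3}$. Define

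$$\mathcal R(f)=\mathbb E\big[\mathbf 1_{\mathcal G}\|\hat f-f\|^2\big].$$

Upper bounds on $\mathcal R$ give bounds in probability by Markov's inequality. Lower bounds on $\mathcal R$ also bound the full expected error.

**Theorem 1.** *We have $\sup_{f\in\mathcal B}\mathcal R(f)\lessapprox\sigma^2+1/n+1/p_{\max}$. When $\sigma=0$,*

$$\sup_{f\in\mathcal B}\mathcal R(f)\approx\frac1n+\frac1{\max(p_1,p_2)}.$$

**Theorem 2.** *We have*

$$\sup_{f\in\mathcal F}\mathcal R(f)\lessapprox\sigma^2+\frac1{n^2}+\frac1{\mathrm{median}(n,p_1,p_2)}.$$

*When $\sigma=0$, the reverse bound holds if $n\le p_{\min}N^{-c_0/d}$ or $n\ge p_{\max}$. For $\sigma=0$ and all other $n$, the supremum is $\gtrapprox1/n^2+1/p_{\max}$.*

The proofs are in Appendix A. The noiseless worst-case errors are as follows.

| Regime | Over $\mathcal B$ | Over $\mathcal F$ |
|---|---|---|
| $n\ll p_{\min}$ | $1/n$ | $1/n^2+1/p_{\min}$ |
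| $p_{\min}\le n\le p_{\max}$ | $1/n$ | between $1/n^2+1/p_{\max}$ and $1/n$ |
| $p_{\max}\le n\ll p_1p_2$ | $1/p_{\max}$ | $1/p_{\max}$ |

### 3.3 Interpretations

**Neither layer is more important at leading order:** Every entry of the table is unchanged when $p_1$ and $p_2$ are exchanged. In particular, when both widths are well above $n$, they contribute $1/p_1$ and $1/p_2$ on the learnable set. The term $p_1^{-1/2}$ in (1) is therefore not sharp for large $d$.

**Equal widths are the worst use of a parameter budget:** For $p_i=n^{a_i}$, the error over $\mathcal B$ is $n^{-\min\{1,\max(a_1,a_2)\}+O(1/d)}$. With $n^{1.1}$ trained weights, equal widths give the exponent $0.55$. The choices $(n,n^{0.1})$ and $(n^{0.1},n)$ both give the optimal exponent $1$.

**Remark 1.** We have not optimized the absolute constants, so the bounds are informative for large fixed $d$. The factors $N^{O(1/d)}$ may distinguish the two layers. Our results therefore do not conflict with the simulations in [14] at $d=3$.

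## 4 Memorization Versus Approximation

Stable interpolation is governed by the number of parameters.

**Proposition 3.** *There is a number $\lambda_0=N^{-c/d}$ such that, with probability $1-O(N^{-4})$, the Gram matrix $(\varphi(X_i)\cdot\varphi(X_{i'}))$ of $n+1$ independent inputs has smallest eigenvalue at least $\lambda_0$. The same then holds for $\mathbf H\mathbf H^T$.*

Approximation is governed by the number of neurons.

**Theorem 4.** *Fix $f\in L^2(\mu)$ that is not of the form $x\mapsto a\cdot x$. With probability tending to one over the initialization,*

$$\inf_{|\theta|\le N^2}\|S\theta-f\|^2\ge\frac{N^{-c/d}}{p_1+p_2}.$$

The proofs are in Appendices C and E. Theorem 4 applies to every training rule whose output has norm at most $N^2$. The exponent $2$ can be replaced by any constant, at the cost of changing $c$ and $c_0$.

The idea is that $S\theta$ is linear away from $p_1+p_2$ hypersurfaces. The curvature of $f$ must therefore be produced by kinks and jumps along them. We measure each kink or jump with an oscillating function supported near its hypersurface. These functions are almost orthogonal, so their sum has squared norm about $p_1+p_2$, however many parameters there are.

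## 5 Conclusion

In large fixed dimension, the product of the two widths determines whether the 3-layer NTK model can interpolate, and the larger width determines its worst-case error over the limiting RKHS. The order of the layers does not affect the leading exponent.

Three questions remain open. We have not determined the rate over $\mathcal F$ when $n$ lies between the widths. We have not identified the $1/d$ corrections to the exponents. Finally, our estimate of the noise effect is only an upper bound.

## Appendix A. Proof of Theorems 1 and 2

Besides Proposition 3 and Theorem 4, we use the following results, proved in Appendices D and F.

**Proposition 5.** *There is an event $\mathcal W$, depending only on the weights and of probability at least $1-N^{-4}$, with the following properties.*

*(i) For each $f\in\mathcal B$ there is $\theta_0=\theta_0(f,V,W)$ with $\mathbb E[\mathbf 1_{\mathcal W}|\theta_0|^2]\lessapprox1$ and $\mathbb E[\mathbf 1_{\mathcal W}\|f-S\theta_0\|^2]\lessapprox1/p_{\max}$.*

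*(ii) If $\|g\|\le1$, then $\mathbb E[\mathbf 1_{\mathcal W}\|T_\infty g-SS^*g\|^2]\lessapprox1/p_{\min}$.*

**Proposition 6.** *Let $f=T_\infty1$, $\sigma=0$ and $n\le p_{\min}N^{-c_0/d}$. Then $\|\hat f-f\|^2\gtrapprox1/p_{\min}$ with probability tending to one.*

**Step 1: define $\mathcal G$.** We use a standard regularized sampling inequality (cf. [2]). Let $\lambda=C\log N/n$ and $\mathbf A=S^*S+\lambda I$. Given the weights, the matrices

$$\mathbf A^{-1/2}\big(\varphi(X_i)\varphi(X_i)^T+\lambda I\big)\mathbf A^{-1/2}$$

are independent, with mean $I$ and norm at most $1+1/\lambda$. By Lemma 7 below, their average is at least $I/2$ with probability at least $1-N^{-4}$. Equivalently,

$$\|S\theta\|^2\le\frac2n|\mathbf H\theta|^2+\lambda|\theta|^2\qquad\text{for all }\theta.\tag{2}$$

Let $\mathcal G$ be the event that $\mathcal W$ occurs, (2) holds, and $\mathbf H\mathbf H^T\succeq\lambda_0I$.

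**Step 2: compare with a vector independent of the data.** Let $\theta_0$ depend only on $f$ and the weights. Let $e=y-\mathbf H\theta_0$, and let $\mathbf P$ project onto the row space of $\mathbf H$. On $\mathcal G$ we have $\hat\theta-\theta_0=\mathbf H^+e-(I-\mathbf P)\theta_0$. Hence

$$\mathbf H(\hat\theta-\theta_0)=e,\qquad |\hat\theta-\theta_0|^2\le|e|^2/\lambda_0+|(I-\mathbf P)\theta_0|^2.\tag{3}$$

Given the weights, $\mathbb E|e|^2=n(\sigma^2+\|f-S\theta_0\|^2)$. Applying (2) to $\hat\theta-\theta_0$ gives

$$\mathcal R(f)\lessapprox\sigma^2+\mathbb E\big[\mathbf 1_{\mathcal W}\|f-S\theta_0\|^2\big]+\frac1n\mathbb E\big[\mathbf 1_{\mathcal G}|(I-\mathbf P)\theta_0|^2\big].\tag{4}$$

**Step 3: prove the upper bounds.** Proposition 5(i) and (4) give the upper bound in Theorem 1.

The trace of $T_\infty$ is at most one, and the harmonics of degree $\ell$ have dimension at least $C^{-1}(1+\ell)^{d-2}$. The eigenvalue at degree $\ell$ is therefore at most $C(1+\ell)^{2-d}$. Thus $\mathcal F\subset C\mathcal B$, and the bound of Theorem 1 also holds on $\mathcal F$.

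For $f=T_\infty g$ we can instead take $\theta_0=S^*g$ and use the duality argument of [20]. By (2), $\|S(I-\mathbf P)\|^2\le\lambda$. Taking adjoints,

$$|(I-\mathbf P)S^*g|^2\le\lambda\|g\|^2.\tag{5}$$

Now (4) and Proposition 5(ii) give $\mathcal R(f)\lessapprox\sigma^2+n^{-2}+1/p_{\min}$. Since $\mathrm{median}(n,p_1,p_2)=\max\{p_{\min},\min(n,p_{\max})\}$, the better of the two bounds gives the upper bound in Theorem 2.

**Step 4: prove the lower bounds in $n$.** Let $\sigma=0$. Choose $2n$ orthonormal harmonics of degree at most $Cn^{1/(d-1)}$. For fixed weights and inputs, all predictors lie in one space of dimension at most $n$. The average squared distance of these harmonics from that space is at least $1/2$. So one of them, $Y$, has $\mathcal R(Y)\ge\Pr(\mathcal G)/2$. Since $\|Y\|_{H^{d/2}}^2\le Cn^{d/(d-1)}$, rescaling gives $\sup_{\mathcal B}\mathcal R\gtrapprox1/n$.

Next let $f=T_\infty1$, which is a positive constant. Take $n+1$ inputs, with Gram matrix $\mathbf K$ and labels $y$. With probability at least $1/2$, we have $\mathbf K\succeq\lambda_0I$ and $\mathcal G$ holds for all $n+1$ subsamples of size $n$. The error at $X_i$ of the predictor trained without $X_i$ has magnitude

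$$\frac{|(\mathbf K^{-1}y)_i|}{(\mathbf K^{-1})_{ii}}\ge\lambda_0|(\mathbf K^{-1}y)_i|.$$

Since $\|\mathbf K\|\le n+1$, we have $|\mathbf K^{-1}y|^2\ge f^2/(n+1)$. By exchangeability,

$$\mathcal R(f)\ge\frac{\lambda_0^2f^2}{2(n+1)^2}\gtrapprox n^{-2}.$$

**Step 5: prove the lower bounds in the widths.** The constant $f=T_\infty1$ belongs to both $\mathcal B$ and $\mathcal F$, and it is not of the form $a\cdot x$. On $\mathcal G$, $|\hat\theta|^2\le n/\lambda_0\le N^2$. Theorem 4 gives $\mathcal R(f)\gtrapprox1/p_{\max}$. If $n\le p_{\min}N^{-c_0/d}$, Proposition 6 gives $\mathcal R(f)\gtrapprox1/p_{\min}$. Together with Step 4, this proves both theorems. $\square$

## Appendix B. Useful Notations and Lemmas

Write $B(z,r)=\{x\in\mathbb S:|x-z|<r\}$. Both $\rho$ and $\rho_\infty$ take values in $[0,1]$. The Taylor series of $\arcsin$ gives

$$\kappa(s)=\frac14+\sum_{m\text{ odd}}\kappa_ms^m,\qquad \kappa_m\ge C^{-1}m^{-3/2}.\tag{6}$$

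We use standard facts about spherical harmonics from [8], and standard concentration and Gaussian comparison inequalities from [23].

**Lemma 7 (matrix Chernoff [22, Theorem 1.1]).** *Let $\mathbf M$ be a sum of independent positive semidefinite $s\times s$ matrices of norm at most $b$. Then*

$$\Pr\{\lambda_{\min}(\mathbf M)\le\tfrac12\lambda_{\min}(\mathbb E\mathbf M)\}\le s\,e^{-\lambda_{\min}(\mathbb E\mathbf M)/(8b)},$$

*and $\Pr\{\|\mathbf M\|\ge t\}\le s\,2^{-t/b}$ for $t\ge6\|\mathbb E\mathbf M\|$.*

### B.1 Geometry of the first hidden layer

Let $\eta=C\sqrt{\log N/p_1}$ and $\mathbf M(z,r)=p_1^{-1}\sum_jv_jv_j^T\mathbf 1\{t_j(z)>r\}$.

**Lemma 8.** *There is an event $\mathcal V$, depending only on $V$ and of probability at least $1-N^{-5}$, on which the following hold for all $x,z\in\mathbb S$.*

*(a) $|\Sigma-\Sigma_\infty|+|\rho-\rho_\infty|\le\eta$ and $1/(4d)\le|h|^2\le1$.*

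*(b) $\mathbf M(z,r)\succeq I/(4d)$ for $0\le r\le C^{-1}$.*

*(c) $|x-z|/(4d)\le|h(x)-h(z)|\le|x-z|$ and $C^{-1}|x-z|^2\le1-\rho(x,z)\le C|x-z|^2$.*

*The last pair of inequalities also holds for $\rho_\infty$.*

*Proof.* The sets $\{v:v\cdot x>r,\ v\cdot z>0\}$ form a VC class. With the stated probability, the empirical means of $vv^T$ times their indicators are therefore uniformly within $C\sqrt{\log N/p_1}$ of their expectations. Taking $r=0$ and multiplying by $x^T$ and $z$ gives (a). Taking $x=z$ gives (b), because the expectation is $I/(2d)+O(r)$.

Extend $h$ homogeneously to $\mathbb R^d$. It is 1-Lipschitz. For $y\ne y'$, put $u=y-y'$ and $y_s=y'+su$. Then

$$|h(y)-h(y')|\,|u|\ge\frac1{p_1}\sum_j(\phi_j(y)-\phi_j(y'))\,v_j\cdot u=\int_0^1u^T\mathbf M(y_s/|y_s|,0)u\,ds\ge\frac{|u|^2}{4d}.$$

This proves the first part of (c). For the second, note that $2(1-\rho)=|\bar h(x)-\bar h(z)|^2$. The upper bound follows from (a) and the Lipschitz bound. For the lower bound, take $y=x/|h(x)|$ and $y'=z/|h(z)|$, and use $|y-y'|^2\ge|y||y'||x-z|^2$. Replacing empirical means by expectations proves the claim for $\rho_\infty$. $\square$

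### B.2 Smoothness of occupation densities

The next lemma uses Berman's Fourier method [4, 10]. Put $q=\lfloor d/2\rfloor-3$.

**Lemma 9.** *Let $U(x)=v\cdot x$ with $v$ uniform on $\mathbb S$, or let $U(x)=w\cdot h(x)$ with $w$ standard Gaussian and $V\in\mathcal V$ fixed. For any fixed $a\in L^2(\mu)$,*

$$\mathbb E\Big|\int e^{i\omega U}a\,d\mu\Big|^2\le C(1+|\omega|)^{-(d-2)}\|a\|^2.\tag{7}$$

*Almost surely, the image of $a\,d\mu$ under $U$ has a density $\Lambda_a\in C^q(\mathbb R)$. Moreover, $\mathbb E\|\Lambda_a\|_{C^q}^2\le C\|a\|^2$.*

*Proof.* We may assume $\omega\ge1$ in (7). In the first case, the Funk–Hecke formula shows that the integral operator multiplies harmonics of degree $\ell$ by $C_d\,i^\ell\omega^{-(d-2)/2}J_{\ell+(d-2)/2}(\omega)$. These Bessel functions are bounded by one.

In the second case, the left side of (7) equals

$$\iint a(x)a(z)e^{-\omega^2|h(x)-h(z)|^2/2}\,d\mu(x)\,d\mu(z).$$

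By Lemma 8(c) and the Schur test, this is at most $C\omega^{-(d-1)}\|a\|^2$.

Finally, $(1+|\omega|)^{q-(d-2)/2}$ is integrable. Fourier inversion and Minkowski's inequality give the claims about $\Lambda_a$. $\square$

## Appendix C. Proof of Proposition 3

We first remove the dominant directions of the first hidden layer, and then apply matrix concentration to the second.

**Step 1: the mean Gram matrix of the gates.** With probability $1-O(N^{-4})$, the event $\mathcal V$ holds and the $n+1$ inputs are $N^{-7/d}$-separated. Let $m$ be the least odd integer above $N^{15/d}$. By Lemma 8(c) and Gershgorin's theorem, the matrix $(\rho(X_i,X_{i'})^m)$ is at least $I/2$. As in [14, 19], the expansion (6) then gives

$$\boldsymbol\Gamma:=\big(\kappa(\rho(X_i,X_{i'}))\big)\succeq\frac{\kappa_m}2I\succeq N^{-c/d}I.$$

**Step 2: truncate the first layer.** Let $\mathbf C=\int hh^Td\mu$ and $\omega=N^{1/(d-2)}$. Let $\Pi$ project onto the eigenspaces of $\mathbf C$ with eigenvalue at most $\omega^5/p_1$. We claim that, with probability $1-O(N^{-4})$,

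$$|\Pi h(X_i)|\ge C^{-1}\omega^{-2}\qquad\text{for every }i.\tag{8}$$

Fix $x$ and put $a=p_1^{-1/2}(\cos(\omega t_j(x)))_j$, so that $|a|\le1$. Let $\nu(t)\propto(1-t^2)^{(d-3)/2}$ be the density of $t_j(x)$. Integration by parts gives

$$\mathbb E[a\cdot h(x)]=\int_0^1t\cos(\omega t)\nu(t)\,dt=-\nu(0)\omega^{-2}+O(\omega^{-3}).$$

Since $\eta=o(\omega^{-2})$, Hoeffding's inequality gives $|a\cdot h(x)|\ge C^{-1}\omega^{-2}$ with probability at least $1-N^{-6}$.

Next, $a^T\mathbf Ca$ is the squared $L^2$ norm of $p_1^{-1}\sum_j\cos(\omega t_j(x))\phi_j$. The mean of this random function is

$$z\mapsto\mathbb E_v[\cos(\omega v\cdot x)\max(v\cdot z,0)].$$

It depends only on $x\cdot z$, so its norm in $z$ equals its norm in $x$. By (7), this norm is at most $C\omega^{-(d-2)/2}=CN^{-1/2}$. By the bounded-differences inequality, the random function is within $\eta$ of its mean with probability at least $1-N^{-6}$. Thus $a^T\mathbf Ca\le C\log N/p_1$, and

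$$|(I-\Pi)a|^2\le C\omega^{-5}\log N=o(\omega^{-4}).$$

Consequently $|\Pi h(x)|\ge|a\cdot\Pi h(x)|\ge C^{-1}\omega^{-2}$. A union bound proves (8).

Let $\boldsymbol\Sigma'=(\Pi h(X_i)\cdot\Pi h(X_{i'}))$. Given $V$, apply Lemma 7 to $\sum_i\Pi h(X_i)h(X_i)^T\Pi$. With probability at least $1-N^{-4}$,

$$\|\boldsymbol\Sigma'\|\le C(n\omega^5/p_1+\log N)\lessapprox1+n/p_1.$$

**Step 3: sample the second layer.** Let $\mathbf D_k=\mathrm{diag}(\psi_k(X_i))$. The Gram matrix dominates $p_2^{-1}\sum_k\mathbf D_k\boldsymbol\Sigma'\mathbf D_k$. Given $V$ and the inputs, the mean of this sum is the Hadamard product $\boldsymbol\Sigma'\circ\boldsymbol\Gamma$. By the Schur product theorem [11] and (8),

$$\boldsymbol\Sigma'\circ\boldsymbol\Gamma\succeq\lambda_{\min}(\boldsymbol\Gamma)\min_i\boldsymbol\Sigma'_{ii}\,I\succeq N^{-c/d}I.$$

Each summand has norm $\lessapprox1/p_2+n/(p_1p_2)\le2N^{-c_0/d}$. For $c_0$ large enough, Lemma 7 completes the proof. $\square$

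## Appendix D. Proof of Proposition 5

The event $\mathcal W$ is the subset of $\mathcal V$ defined in D.2. For part (i), put $L=N^{1/d}$ and $f^\circ=\sum_{\ell+1\le L}f_\ell$. Then $\|f-f^\circ\|^2\le1/N$. We approximate $f^\circ$ with squared error $\lessapprox1/p_1$ in D.2 and $\lessapprox1/p_2$ in D.3. The better of the two constructions proves (i).

### D.1 Proof of part (ii)

Given $V$, the function $SS^*g$ is an average of $p_2$ independent functions bounded by one, with mean $T_Vg$. So its mean squared distance from $T_Vg$ is at most $1/p_2$.

For $a,b\in[0,1]$ we have $|\arccos a-\arccos b|\le2|a-b|/\sqrt{1-b}$. On $\mathcal V$, Lemma 8 therefore gives $|K_V-K_\infty|(x,z)\le C\eta/|x-z|$. This bound is square integrable, so $\|T_V-T_\infty\|\le C\eta$. Part (ii) follows.

### D.2 Using the width of the first layer

Here a few gates suffice to localize the target. Let $G=w\cdot h$ and $\psi=\mathbf 1\{G>0\}$, with $V\in\mathcal V$.

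Since $h(z)\cdot h(-z)=0$, the Gaussian variables $G(z)$ and $G(-z)$ are independent. Hence $\Pr\{G(z)>1,\ G(-z)<-1\}\ge3\tau$ for some $\tau=\tau(d)>0$. The Sudakov–Fernique inequality and Lemma 8(c) give

$$\mathbb E\sup_{x\in B(z,r)}|G(x)-G(z)|\le2r\sqrt d.$$

Take $r_0=\tau/(2\sqrt d)$. By Markov's inequality, with probability at least $\tau$ we have $\psi=1$ on $B(z,r_0)$ and $\psi=0$ on $B(-z,r_0)$.

Fix a cover by $C$ caps $B(z_b,r_0)$ and a subordinate smooth partition of unity $(\chi_b)$. Let $I_b$ be the set of $k$ for which $\psi_k$ has the above property at $z_b$. Define

$$\mathcal W=\mathcal V\cap\{|I_b|\ge\tau p_2/2\text{ for all }b\}.$$

The binomial tail bound gives $\Pr(\mathcal W)\ge1-N^{-4}$.

Let $F_b(x)=(\chi_bf^\circ)(x)+(\chi_bf^\circ)(-x)$. This function is even, satisfies $\|F_b\|_{H^{d/2+1}}\le CL$, and obeys $\psi_kF_b=\chi_bf^\circ$ for $k\in I_b$.

At every even degree $\ell$, the Funk–Hecke multiplier of ReLU has magnitude at least $C^{-1}(1+\ell)^{-d/2-1}$ [1, Appendix D.2]. Therefore $F_b(x)=\mathbb E_v[a_b(v)\max(v\cdot x,0)]$ for some $a_b$ with $\|a_b\|\le CL$. Set

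$$(\theta_0)_{jk}=\sqrt{\frac{p_2}{p_1}}\sum_{b:\,k\in I_b}\frac{a_b(v_j)}{|I_b|}.$$

On $\mathcal W$,

$$|\theta_0|^2\le\frac C{p_1}\sum_{b,j}a_b(v_j)^2,\qquad \|S\theta_0-f^\circ\|\le\sum_b\Big\|\frac1{p_1}\sum_ja_b(v_j)\phi_j-F_b\Big\|.$$

Taking expectations bounds the squared norm by $CL^2$ and the squared error by $CL^2/p_1$, as required.

### D.3 Using the width of the second layer

We show that a narrow first layer causes essentially no approximation error. Let $\mathcal H_V$ be the RKHS of $K_V$.

**Lemma 10.** *Let $V\in\mathcal V$, and let $Y$ be a harmonic of degree $\ell$ with $\|Y\|=1$ and $\bar\ell:=\ell+1\le L$. There is $F\in\mathcal H_V$ with $\|F-Y\|_\infty\le N^{-2}$ and $\|F\|_{\mathcal H_V}^2\lessapprox\bar\ell^{\,d}$.*

*Proof.* On a small cap, $x$ is an exact linear function of $h(x)$. We form Taylor polynomials on such caps and combine them with normalized weights, in the manner of Shepard's method [21].

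Let $R=10d^2$, let $m$ be the least odd integer above $\bar\ell^{\,2}N^{2/d^2}$, and let $r=C_0\sqrt{\log N/m}$. Then $m\le N^{3/d}$ and $r\to0$. By Lemma 8(c),

$$\rho(x,z)^{m-2R}\le N^{-C_0^2/C}\qquad\text{if }|x-z|\ge r,\tag{9}$$

and likewise for $\rho_\infty$. Each use of (9) below carries a prefactor of at most $N^C$. We choose $C_0=C_0(d)$ so that all these terms are $O(N^{-10})$.

**Step 1: weights.** Put $\bar Z=\int\rho_\infty(x,z)^md\mu(z)$. It does not depend on $x$, and $\bar Z\ge C^{-1}m^{-(d-1)/2}$. Hence

$$\mu(B(z,5r))/\bar Z\le(\log N)^C.\tag{10}$$

Let $Z(x)=\bar Z^{-1}\int\rho(x,z)^md\mu(z)$. By Lemma 8(a), (9) and (10),

$$|Z-1|\le m\eta(\log N)^C+O(N^{-10})\le N^{-1/d}.$$

If $Q$ is the Taylor polynomial of degree $R$ of $s^{-1/2}$ at $1$, it follows that $Z\,Q(Z^2)=1+O(N^{-10})$.

For $y\in\mathbb R^{p_1}$, define

$$Z_z(y)=\bar Z^{-1}\int_{B(z,2r)}(\bar h(z')\cdot y)^m\,d\mu(z').$$

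We have $0\le Z_z(\bar h(x))\le2$ for all $x$. For $x\in B(z,r)$, (9) gives $Z_z(\bar h(x))=Z(x)+O(N^{-10})$.

**Step 2: local polynomials.** Define the linear map

$$A_zy=\mathbf M(z,r)^{-1}p_1^{-1/2}\sum_{j:\,t_j(z)>r}v_jy_j.$$

By Lemma 8(b), $\|A_z\|\le C$. The neurons in this sum are active throughout $B(z,r)$, so $A_zh(x)=x$ on that cap.

Put $z^*=z/|h(z)|$ and $A_z^\perp=A_z(I-\bar h(z)\bar h(z)^T)$. On the cap,

$$x/|h(x)|=\rho(x,z)z^*+A_z^\perp\bar h(x),\qquad |A_z^\perp\bar h(x)|\le Cr.$$

Extend $Y$ to $\mathbb R^d\setminus\{0\}$ as a positively homogeneous function of degree one. On $\mathbb S$, its derivatives of order $s\le R$ satisfy the Bernstein and Nikolskii bounds $\|D^sY\|\le C\bar\ell^{\,s}$ and $\|D^sY\|_\infty\le C\bar\ell^{\,s+d/2}$. Define

$$P_z(y)=\sum_{s<R}\frac1{s!}(\bar h(z)\cdot y)^{m+1-s}\,D^sY(z^*)\big[(A_z^\perp y)^{\otimes s}\big].$$

On the cap, homogeneity gives $Y(x)/|h(x)|=\rho\,Y(z^*+A_z^\perp\bar h(x)/\rho)$, where $\rho=\rho(x,z)$. By Taylor's theorem,

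$$|h(x)|P_z(\bar h(x))=\rho(x,z)^mY(x)+O\big(\bar\ell^{\,d/2}(\bar\ell r)^R\big).$$

The remainder is $O(N^{-9})$. Off the cap, (9) controls both the left side and the main term. Now set

$$F(x)=\frac{|h(x)|}{\bar Z}\int P_z(\bar h(x))\,Q\big(Z_z(\bar h(x))^2\big)\,d\mu(z).$$

Step 1 gives $F=Y\,Z\,Q(Z^2)+O(N^{-5})=Y+O(N^{-5})$.

**Step 3: the norm.** For a homogeneous polynomial $P$, let $[P]$ be its Bombieri norm, that is, the Euclidean norm of its symmetric coefficient tensor. This is a Hilbert norm, and $[PP']\le[P][P']$. We have

$$K_V=|h(x)||h(z)|\Big(\frac\rho4+\sum_{k\ge2\text{ even}}\kappa_{k-1}\rho^k\Big).$$

So if $P$ has even degree $k\ge2$, then (6) gives

$$\big\||h|P(\bar h)\big\|_{\mathcal H_V}^2\le Ck^{3/2}[P]^2.\tag{11}$$

It therefore suffices to bound $[\bar Z^{-1}\int P_zZ_z^{2i}d\mu(z)]$ for $0\le i\le R$. These polynomials have even degrees $m+1+2im\le Cm$.

Suppose that $P$ has degree $s$ and depends only on the component of $y$ orthogonal to a unit vector $e$. Then $[(e\cdot y)^{m+1-s}P]^2=\binom{m+1}s^{-1}[P]^2$. It follows that

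$$[P_z]\le C\sum_{s<R}m^{-s/2}|D^sY(z)|,\qquad\text{and so}\qquad\int[P_z]^2d\mu(z)\le C.$$

Also, $[Z_z]\le(\log N)^C$ by (10).

The polynomial $P_zZ_z^{2i}$ is a superposition, of total mass at most $N^C$, of products of unit linear forms. In each product, all but at most $R$ forms are $\bar h(z'')\cdot y$ with $z''\in B(z,2r)$. The inner product of two products of linear forms is the average, over all matchings of their factors, of the product of the matched inner products.

If $|z-z'|\ge5r$, every matching has at least $m-2R$ pairs whose base points are at distance at least $r$. By (9), the inner product of $P_zZ_z^{2i}$ and $P_{z'}Z_{z'}^{2i}$ is then $O(\bar Z^2N^{-10})$. Applying Cauchy–Schwarz to the remaining pairs $(z,z')$, and using (10), gives

$$\Big[\bar Z^{-1}\int P_zZ_z^{2i}\,d\mu(z)\Big]^2\le(\log N)^C\bar Z^{-1}.$$

By (11), $\|F\|_{\mathcal H_V}^2\le(\log N)^Cm^{(d+2)/2}\lessapprox\bar\ell^{\,d}$. $\square$

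Apply Lemma 10 to each of the at most $L$ components of $f^\circ$, and add the results. We obtain $f_V$ with $\|f_V-f^\circ\|\le N^{-1}$ and $\|f_V\|_{\mathcal H_V}\lessapprox1$.

Since $K_V(x,z)=\mathbb E_w[\psi(x)\psi(z)h(x)\cdot h(z)]$, we can write $f_V=\mathbb E_w[\psi\,a(w)\cdot h]$ with $\mathbb E|a(w)|^2=\|f_V\|_{\mathcal H_V}^2$. Let the $k$-th block of $\theta_0$ be $a(w_k)/\sqrt{p_2}$. Then

$$\mathbb E_W|\theta_0|^2\lessapprox1,\qquad \mathbb E_W\|S\theta_0-f_V\|^2\le\|f_V\|_{\mathcal H_V}^2/p_2\lessapprox1/p_2.$$

This completes the proof of Proposition 5. $\square$

## Appendix E. Proof of Theorem 4

We construct a function $u$ that correlates with $f$, is almost orthogonal to every feature, and satisfies $\|u\|^2\lessapprox p_1+p_2$.

Let $\nabla$ and $\Delta$ be the spherical gradient and Laplacian, and put $\mathcal L=\Delta+d-1$. The kernel of $\mathcal L$ consists of the linear functions. We can therefore fix a harmonic $Y$ with $\langle\mathcal LY,f\rangle=1$. In this appendix, $C$ may also depend on $Y$ and $f$.

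Let $\mu_l$ be $\nu(0)$ times the uniform probability measure on the equator $\{t_l=0\}$. Green's formula on a hemisphere gives, for every Lipschitz $\chi$,

$$\int\chi\,d\mu_l=\int\big((d-1)\chi\phi_l-\nabla\chi\cdot\nabla\phi_l\big)\,d\mu.\tag{12}$$

### E.1 Oscillating test functions

Fix a smooth even function $\zeta$, supported in $(-1,1)$ and equal to one near zero, such that $\int_0^1t^s\zeta(t)\,dt=0$ for $0\le s\le2q$. The moments can be arranged by modifying a cutoff function on $1/2<|t|<1$.

Let $\delta=N^{-c_1/d}$ and $\zeta_\delta(t)=\zeta(t/\delta)$. Writing $\mathbf 1_+$ for the indicator of $(0,\infty)$, define

$$\Psi=\mathbf 1_+(1-\zeta_\delta),\qquad \beta=-\zeta_\delta',\qquad \gamma=-\mathbf 1_+\zeta_{\delta^2}',\qquad \alpha=\zeta_{\delta^2}''.$$

Here $\Psi$ is a smooth version of the gate, with $\mathbf 1_+\beta=\Psi'$ and $\mathbf 1_+\beta'=\Psi''$. The functions $\mathbf 1_+-\Psi$, $\beta$, $\beta'$ and $\alpha$ are supported in $[-\delta,\delta]$, are bounded by $C\delta^{-4}$, and have vanishing moments up to order $2q$. Integration by parts also gives

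$$\int_0^\infty t^s\gamma(t)\,dt=\mathbf 1\{s=0\},\qquad \int_0^\infty t^s\alpha(t)\,dt=\mathbf 1\{s=1\}\qquad(0\le s\le2q).\tag{13}$$

Write $A\doteq B$ if $|A-B|\le CN^c\delta^{q-c}$, where $c$ is absolute and independent of $c_1$. This relation is preserved by sums of $N^c$ terms. Since $q-c\ge d/4$ for $d\ge c_0$, we can choose the absolute constant $c_1$ so that every error denoted by $\doteq$ below is at most $N^{-3}$.

We will apply Lemma 9 at most $CN^5$ times. Each time we condition on all weights except the one defining $U$. By Markov's inequality and a union bound, with probability $1-o(1)$ the event $\mathcal V$ holds, all these applications satisfy

$$\|\Lambda_a\|_{C^q}\le N^5\|a\|,\tag{14}$$

and $\max_{k,l}|w_{kl}|\le\log N$. The next lemma is understood on this event.

**Lemma 11.** *(a) Let $\xi$ be one of $\mathbf 1_+-\Psi,\beta,\beta',\alpha$. Let $U=t_l$ or $U=G_k$, and let $a$ not depend on $v_l$ or $w_k$, respectively. If $\|a\|\le N^c\delta^{-c}$, then $\langle\xi(U),a\rangle\doteq0$. For $U=G_k$, this also holds when $a$ is a polynomial of degree at most two in $w_k$ with such coefficients.*

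*(b) Let $F$ be $\phi_j\Psi(G_k)$ or $\phi_j\Psi'(G_k)$. Write $F(x)=\Phi(x,\phi_l(x))$, where $\Phi(x,s)$ is obtained by replacing every occurrence of $\phi_l$ by $s$. Then*

$$\langle Y\gamma(t_l),F\rangle\doteq\int Y\Phi(x,0)\,d\mu_l,\qquad \langle Y\alpha(t_l),F\rangle\doteq\int Y\partial_s\Phi(x,0)\,d\mu_l.$$

*Proof.* (a) We have $\langle\xi(U),a\rangle=\int\xi\Lambda_a\,dt$. Subtract the Taylor polynomial of $\Lambda_a$ of degree $q-1$ at zero, and use (14). For polynomial amplitudes, treat the $O(N^2)$ monomials separately.

(b) The function $\Phi$ does not depend on $v_l$. Since $|w_{kl}|/\sqrt{p_1}\le1$, we have $|\partial_s^i\Phi|\le C\delta^{-i-1}$ for $i\le q$ and $0\le s\le1$. On the strip $|t_l|\le\delta^2$,

$$YF=\sum_{i<q}\phi_l^i\,a_i+O(\delta^{q-1}),\qquad a_i=\frac{Y\,\partial_s^i\Phi(\cdot,0)}{i!}.$$

For $\xi\in\{\gamma,\alpha\}$, the $i$-th term contributes $\int\xi(t)\max(t,0)^i\Lambda_{a_i}(t)\,dt$, where the zeroth power is one. Replace $\Lambda_{a_i}$ by its Taylor polynomial as in (a). By (13) and the vanishing moments of $\alpha$, only $\Lambda_{a_0}(0)$ remains for $\gamma$, and only $\Lambda_{a_1}(0)$ remains for $\alpha$. Finally, $\Lambda_a(0)=\int a\,d\mu_l$ for continuous $a$. $\square$

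### E.2 A function almost orthogonal to all features

For each pair $(j,k)$, define the following quantities, where $\Psi$ and its derivatives are evaluated at $G_k$:

$$A_{jk}=\int Y\Psi\,d\mu_j,\qquad B_{jk}=\frac1{\sqrt{p_1}}\sum_lw_{kl}\int Y\phi_j\Psi'\,d\mu_l,$$

$$E_{jk}=\int\phi_j\big[2\Psi'\nabla Y\cdot\nabla G_k+Y\Psi''|\nabla G_k|^2-(d-1)Y\Psi'G_k\big]\,d\mu.$$

The term $B_{jk}$ accounts for the bending of $\{G_k=0\}$ where it crosses the first-layer equators. Dropping the indices, (12) and integration by parts give

$$\begin{aligned}
A&=\int\big[(d-1)Y\Psi\phi-\Psi\nabla Y\cdot\nabla\phi-Y\Psi'\nabla G\cdot\nabla\phi\big]d\mu,\\
B&=\int\big[(d-1)Y\phi\Psi'G-\phi\Psi'\nabla Y\cdot\nabla G-Y\Psi'\nabla\phi\cdot\nabla G-Y\phi\Psi''|\nabla G|^2\big]d\mu,\\
\langle\mathcal LY,\phi\Psi\rangle&=\int\big[(d-1)Y\Psi\phi-\Psi\nabla Y\cdot\nabla\phi-\phi\Psi'\nabla Y\cdot\nabla G\big]d\mu.
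\end{aligned}\tag{15}$$

Thus $\langle\mathcal LY,\phi\Psi\rangle=A-B-E$. Lemma 11(a) lets us replace $\Psi(G_k)$ by $\psi_k$, so

$$\langle\mathcal LY,\phi_j\psi_k\rangle\doteq A_{jk}-B_{jk}-E_{jk}.\tag{16}$$

For the first layer, set $U_1=Y\sum_l\alpha(t_l)$. Replace $\psi_k$ by $\Psi(G_k)$ using Lemma 11(a), and then apply Lemma 11(b). This gives

$$\langle U_1,\phi_j\psi_k\rangle\doteq A_{jk}+B_{jk}.\tag{17}$$

For the second layer, set $J_k=p_1^{-1/2}\sum_lw_{kl}\gamma(t_l)$ and $U_2=\sum_ku_k$, where

$$u_k=\beta(G_k)\big[2YJ_k+2\nabla Y\cdot\nabla G_k-(d-1)YG_k\big]+Y\beta'(G_k)|\nabla G_k|^2.$$

For $k'\ne k$, Lemma 11(a) gives $\langle u_{k'},\phi_j\psi_k\rangle\doteq0$. For $k'=k$, multiplication by $\psi_k$ turns $\beta,\beta'$ into $\Psi',\Psi''$. By Lemma 11(b),

$$\langle U_2,\phi_j\psi_k\rangle\doteq E_{jk}+2\langle YJ_k,\phi_j\Psi'(G_k)\rangle\doteq E_{jk}+2B_{jk}.\tag{18}$$

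Let $u=\mathcal LY-U_1+U_2$. Equations (16)–(18) give $\langle u,\phi_j\psi_k\rangle\doteq0$ for all $j,k$. Hence

$$|\langle u,S\theta\rangle|\le N^{-3}|\theta|\qquad\text{for every }\theta.$$

Lemma 11(a) also gives $\langle u,f\rangle\doteq\langle\mathcal LY,f\rangle=1$.

It remains to bound $\|u\|$. By Lemma 11(a), the inner product of two distinct summands of $U_1$ is $\doteq0$, and the same holds for $U_2$. Thus $\|U_1\|^2\le Cp_1\delta^{-8}$.

Given $V$ and almost any $x$, the variables $G_k(x)$, $\nabla G_k(x)$ and $\delta^2J_k(x)$ are centered Gaussians with bounded variances. Therefore $\mathbb E_W\|u_k\|^2\le C\delta^{-6}$. By Markov's inequality, $\|U_2\|^2\le p_2\delta^{-7}$ with probability $1-o(1)$.

It follows that $\|u\|^2\lessapprox p_1+p_2$. For every $\theta$ with $|\theta|\le N^2$,

$$\|f-S\theta\|\ge\frac{\langle u,f-S\theta\rangle}{\|u\|}\ge\frac1{2\|u\|}.$$

This proves Theorem 4. $\square$

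## Appendix F. Proof of Proposition 6

We show that $\hat\theta$ is close to a vector that produces both kinks and jumps.

**Step 1: locate $\hat\theta$.** Let $\theta_0=S^*1$. By (3), (5) and Proposition 5(ii),

$$\mathbb E\big[\mathbf 1_{\mathcal G}|\hat\theta-\theta_0|^2\big]\lessapprox\frac1n+\frac n{p_{\min}}\le2N^{-c_0/d}.\tag{19}$$

**Step 2: test each layer separately.** Use the notation of Appendix E with $Y=1$; the normalization of $Y$ played no role in (15)–(17). Let $U$ be either $U_1$ or $U_3=\sum_k\beta(G_k)$. By Lemma 11 and (17), with probability $1-o(1)$,

$$\|U_1\|^2\lessapprox p_1,\qquad \|U_3\|^2\lessapprox p_2,\qquad \langle U,f\rangle\doteq0,\qquad \langle U,\phi_j\psi_k\rangle\doteq M_{jk}.$$

Here $M_{jk}=A_{jk}+B_{jk}$ for $U_1$, and $M_{jk}=\langle\phi_j,\Psi'(G_k)\rangle$ for $U_3$.

In both cases, $M_{jk}$ depends only on $(V,w_k)$, and $\mathbb E_WM_{jk}^2\le C\delta^{-4}$. For $B_{jk}$, this bound follows from (15). Consequently $|S^*U|\lessapprox1$ with probability $1-o(1)$. For $c_0$ large enough, (19) then gives $\langle U,S(\hat\theta-\theta_0)\rangle\to0$ in probability.

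Moreover,

$$\langle U,S\theta_0\rangle\doteq\frac1{p_2}\sum_k\Big(\frac1{p_1}\sum_jM_{jk}\langle\phi_j,\psi_k\rangle\Big).\tag{20}$$

Given $V$, the right side is an average of independent variables, and its variance is at most $C\delta^{-4}/p_2=o(1)$. We next show that its mean is at least $C^{-1}$ for every $V\in\mathcal V$.

**Step 3: compute the means.** The function $\Psi'$ is supported in $(0,\delta)$, has integral one, and has $L^1$ norm at most $C$. Let $\pi_x$ be the density of $G(x)$, and let $\pi_{x,z}$ be the joint density of $(G(x),G(z))$. By Lemma 8, $1-\rho(x,z)^2\ge C^{-1}|x-z|^2$.

For $U_3$, we use $\Pr\{G(z)>0\mid G(x)=s\}=\frac12+O(|s|/|x-z|)$. The mean of the right side of (20) is

$$\iint\Sigma(x,z)\,\mathbb E[\Psi'(G(x))\psi(z)]\,d\mu\,d\mu=\frac12\iint\Sigma(x,z)\pi_x(0)\,d\mu\,d\mu+O(\delta)\ge C^{-1}.$$

For $U_1$, first note that $\mathbb E[\Psi(G(x))\psi(z)]=\kappa(\rho(x,z))+O(\delta)\ge1/5$. So the terms $A_{jk}$ contribute at least $C^{-1}$.

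For the terms $B_{jk}$, let $t_l(x)=0$ and $z\ne x$. Then $G(x)$ does not depend on the $l$-th coordinate $w^{(l)}$ of $w$. Gaussian integration by parts gives

$$\mathbb E\big[w^{(l)}\Psi'(G(x))\psi(z)\big]=\frac{\phi_l(z)}{\sqrt{p_1}}\int\Psi'(s)\pi_{x,z}(s,0)\,ds.$$

We have $\pi_{x,z}(s,0)=\pi_{x,z}(0,0)+O(s^2|x-z|^{-3})$ and $\pi_{x,z}(0,0)>0$. So this expectation is at least $-Cp_1^{-1/2}\delta^2|x-z|^{-3}$. Since $|x-z|^{-3}$ is integrable in $z$, the terms $B_{jk}$ contribute at least $-C\delta^2$ in total.

We conclude that $\langle U,\hat f-f\rangle\ge C^{-1}$ for both choices of $U$, with probability $1-o(1)$. By Cauchy–Schwarz, $\|\hat f-f\|^2\gtrapprox1/p_1$ and $\|\hat f-f\|^2\gtrapprox1/p_2$. $\square$
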